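# A Short Proof of the Convergence of the Dynamic Stochastic Approximation Method for Non-Linear Multidimensional Systems

Claude

*Autonomous unpublished manuscript*

A direct proof is given of Sorour's theorem that dynamic stochastic approximation follows a moving root with probability one and in the mean square. The hypotheses are his. The regression functions grow at most linearly and point uniformly away from their roots, and the noise is conditionally centred with bounded conditional variance. The steps satisfy the Robbins–Monro conditions. The trend is deterministic; its known part is non-expansive up to a summable excess, and its unknown part is of smaller order than the step. Both kinds of convergence come from a single decreasing sequence of random variables. Neither Dvoretzky's theorem nor the Robbins–Siegmund theorem is used.

## 1. INTRODUCTION

Dupač [4] adapted the method of Robbins and Monro [9] to a root that moves in time. Uosaki [12] admitted a non-linear trend in one dimension, and Sorour [11] treated the multidimensional case. A truncated variant of the procedure was studied later by Chen and Uosaki [1].

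The main result of [11] is its Theorem 4.1. The only earlier proof known to us has two stages. The first brings the procedure into the form required by Dvoretzky's theorem, using two interdependent null sequences and a trigonometric expansion of a norm. The second is the theorem of Dvoretzky [5] itself, as extended by Venter [14].

Short proofs of Dvoretzky's theorem were given by Derman and Sacks [2] (see also [7], [13]) and by Robbins and Siegmund [10]. Substituting them leaves the first stage in place. One may instead try to apply the almost supermartingale theorem of [10] directly, but it gives no mean square convergence: a non-negative supermartingale can tend to zero while its expectation does not.

We replace both stages by one inequality for the squared distance of the error from a fixed ball. When the tail of a convergent series is added, this squared distance decreases to zero along almost every path. Monotonicity then gives convergence of the expectations, so that the mean square assertion requires no further estimate. There are no auxiliary null sequences, stopping times or lemmas on recursions involving a maximum. Beyond elementary integration theory, we use only the convergence of a martingale bounded in the mean square.

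The individual devices are known. The squared distance from a ball is classical in this subject, cf. [5], [10]. Liu, Xie and Zhang [8] recently used it for almost supermartingales whose increments obey a pathwise bound, which is not available here. Separating a scalar martingale from a squared norm and then arguing path by path is the method of [2]. Adding the tail of a series to restore monotonicity is also standard, cf. Gladyshev [6]. Our contribution is the short proof obtained by combining them.

Section 4 contains this proof, and Sorour's other two theorems on a deterministic trend follow in a few lines. Section 5 gives a proof of his bound for a contractive trend with square integrable random disturbances, which is stated without proof in [11].

## 2. THE PROCEDURE

We write $(x,y)$ and $\|x\|$ for the Euclidean inner product and norm of $\mathbf R^k$, and $z^+=\max(z,0)$. Relations between random variables hold outside a null set.

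For $n=1,2,\dots$, let $M_n$ and $g_n$ be measurable maps of $\mathbf R^k$ into itself, and let $\theta_n$ be the unique solution of $M_n(x)=\alpha$. The roots obey

$$\theta_{n+1}=g_n(\theta_n)+v_n. \tag{2.1}$$

Given a random vector $X_1$ and numbers $a_n>0$, the estimates are

$$X_{n+1}=g_n(X_n)-a_n\bigl(M_{n+1}(g_n(X_n))-\alpha+W_n\bigr), \tag{2.2}$$

where $W_n$ is the observation noise. Except in Section 5, $M_n$ and $\theta_n$ are non-random.

Put

$$D_n=X_n-\theta_n,\qquad G_n=g_n(X_n)-\theta_{n+1},\qquad F_n=M_{n+1}(g_n(X_n))-\alpha .$$

Thus $D_n$ is the error of the estimate and $G_n$ is the error of the prediction. One step of the procedure reads

$$G_n=g_n(X_n)-g_n(\theta_n)-v_n,\qquad D_{n+1}=G_n-a_n(F_n+W_n). \tag{2.3}$$

## 3. CONDITIONS

The labels are those of [11]. Unless otherwise indicated, inequalities are required for all $n$ and all $x,y\in\mathbf R^k$.

*The regression functions*

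**M 1:** $\|M_n(x)-\alpha\|\le A\|x-\theta_n\|+B$ for some constants $A,B>0$.

**M 2:** For each $\delta>0$,
$$\inf_n\ \inf_{\|x-\theta_n\|>\delta}\frac{(x-\theta_n,\,M_n(x)-\alpha)}{\|x-\theta_n\|}>0 .$$

**M 3:** $(x-\theta_n,M_n(x)-\alpha)\ge m\|x-\theta_n\|\,\|M_n(x)-\alpha\|$ for some $m>0$. (In [11], $m>1/\sqrt2$ is required.)

**M 4:** For each $\delta>0$, $\ \inf_n\inf_{\|x-\theta_n\|>\delta}\|M_n(x)-\alpha\|>0$.

**M 5:** $(x-\theta_n,M_n(x)-\alpha)\ge d_1\|x-\theta_n\|^2$ for some $d_1>0$.

*The steps*

**A 1:** $\sum a_n=\infty$ and $\sum a_n^2<\infty$.

*The trend*

**G 1:** $\|g_n(x)-g_n(y)\|\le\gamma_n\|x-y\|$ for some numbers $\gamma_n>0$. We put $\beta_n=(\gamma_n-1)^+$.

**G 2:** $\sum\beta_n<\infty$.

**G 3:** $\beta_n=o(a_n)$.

**G 4:** $\gamma_n\le 1-K_5$ for some $K_5>0$ and all large $n$.

**V 1:** The $v_n$ are non-random and $\|v_n\|=o(a_n)$.

*The noise*

**W 1:** $\mathsf E(W_n\mid X_1,\dots,X_n)=0$ and $\mathsf E(\|W_n\|^2\mid X_1,\dots,X_n)\le\sigma^2<\infty$.

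*The initial estimate*

**B 1:** $\mathsf E\|X_1-\theta_1\|^2<\infty$.

## 4. CONVERGENCE IN THE CASE OF A DETERMINISTIC TREND

We use the martingale convergence theorem in the following form [3, Chapter VII]. Let $\xi_n$ be a real measurable function of $X_1,\dots,X_{n+1}$, with $\mathsf E(\xi_n\mid X_1,\dots,X_n)=0$ and $\sum\mathsf E\xi_n^2<\infty$. Then $\sum\xi_n$ converges with probability one and in the mean square.

**Theorem 4.1.** Under **M 1**, **M 2**, **A 1**, **G 1**, **G 2**, **V 1**, **W 1** and **B 1**,

$$\|X_n-\theta_n\|\to0\ \text{ with probability one},\qquad \mathsf E\|X_n-\theta_n\|^2\to0. \tag{4.1}$$

**Proof.** By (2.3), **G 1** and **M 1**,

$$\|G_n\|\le(1+\beta_n)\|D_n\|+\|v_n\|,\qquad \|F_n\|\le A\|G_n\|+B. \tag{4.2}$$

By **B 1**, **W 1** and induction, all these vectors are square integrable.

Fix $\delta>0$ and let $\varrho>0$ be the infimum in **M 2**. By **V 1** there is an $n_0$ such that $2\|v_n\|\le\varrho a_n$ for $n\ge n_0$. We consider only such $n$. Let

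$$r_n=(\|D_n\|-\delta)^+,\qquad s_n=(\|G_n\|-\delta)^+$$

be the distances of $D_n$ and $G_n$ from the ball $\|x\|\le\delta$.

*One step.* Let $P_n$ be the point of the ball nearest to $G_n$, and put $u_n=G_n-P_n$. Then $u_n=s_nG_n/\|G_n\|$ if $\|G_n\|>\delta$, and $u_n=0$ otherwise. So $\|u_n\|=s_n$, and **M 2** gives $(u_n,F_n)\ge\varrho s_n$. Since $P_n$ lies in the ball,

$$r_{n+1}\le\|D_{n+1}-P_n\|=\|u_n-a_n(F_n+W_n)\|. \tag{4.3}$$

By (4.2), $s_n-r_n\le\|v_n\|+\beta_n\|D_n\|$, and therefore

$$s_n^2\le r_n^2+2s_n(s_n-r_n)\le r_n^2+\varrho a_ns_n+2\beta_ns_n\|D_n\|. \tag{4.4}$$

Squaring (4.3) and inserting (4.4), we obtain

$$r_{n+1}^2\le r_n^2-\varrho a_ns_n+q_n+\xi_n, \tag{4.5}$$

where

$$q_n=2\beta_ns_n\|D_n\|+a_n^2\|F_n+W_n\|^2\ge0,\qquad \xi_n=-2a_n(u_n,W_n).$$

*The error terms form a convergent series.* The vector $u_n$ is a function of $X_n$, and by (2.2) $W_n$ is a function of $X_n,X_{n+1}$. By **W 1**, the $\xi_n$ are thus martingale differences. The sequences $\beta_n$ and $v_n$ are bounded, so (4.2) shows that $\|D_n\|$, $s_n$ and $\|F_n\|$ are at most a constant multiple of $1+r_n$. Hence, by **W 1**,

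$$\mathsf Eq_n+\mathsf E\xi_n^2\le c_n(1+\mathsf Er_n^2),\qquad c_n=C(\beta_n+a_n^2), \tag{4.6}$$

with $C$ independent of $n$. Taking expectations in (4.5) gives

$$1+\mathsf Er_{n+1}^2\le(1+c_n)(1+\mathsf Er_n^2).$$

Since $\sum c_n<\infty$ by **A 1** and **G 2**, the sequence $\mathsf Er_n^2$ is bounded. Then (4.6) gives $\sum\mathsf Eq_n<\infty$ and $\sum\mathsf E\xi_n^2<\infty$. Consequently the tails

$$R_n=\sum_{j\ge n}(q_j+\xi_j)$$

are well defined and integrable, and they tend to zero with probability one and in the mean.

*A decreasing sequence.* Put $U_n=r_n^2+R_n$. Then (4.5) becomes

$$U_{n+1}\le U_n-\varrho a_ns_n. \tag{4.7}$$

As $U_n\ge R_n\to0$, the sequence $U_n$ decreases to a limit $L\ge0$, and $r_n^2\to L$. Summing (4.7) gives $\sum a_ns_n<\infty$, so $\liminf s_n=0$ by **A 1**. But $r_{n+1}\le s_n+\sqrt{q_n}$ by (4.3), and $q_n\to0$. Hence $L=0$, that is, $r_n\to0$ with probability one.

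Since the integrable variables $U_n$ decrease to zero, we also have $\mathsf Er_n^2=\mathsf EU_n-\mathsf ER_n\to0$.

Finally, $\|D_n\|\le\delta+r_n$. Thus $\limsup\|D_n\|\le\delta$ with probability one and $\limsup\mathsf E\|D_n\|^2\le2\delta^2$. Taking $\delta=1,\frac12,\frac13,\dots$ proves (4.1). ∎

Sorour's second theorem is a special case of the first, even with an arbitrary $m>0$ in **M 3**.

**Theorem 4.2.** Theorem 4.1 remains true with **M 3** and **M 4** in place of **M 2**.

**Proof.** By **M 3**, the infimum in **M 2** is at least $m$ times the infimum in **M 4**, and so it is positive. ∎

Under **M 5** the correction is strong enough to cancel the term containing $\beta_n$.

**Theorem 4.3.** Theorem 4.1 remains true with **M 5** and **G 3** in place of **M 2** and **G 2**.

**Proof.** Keep the notation of the proof of Theorem 4.1, but take $\varrho=d_1\delta/2$. Choose $n_0$ so that both $2\|v_n\|\le\varrho a_n$ and $2\beta_n\le d_1a_n$ for $n\ge n_0$. Since $s_n=0$ unless $\|G_n\|>\delta$, **M 5** gives

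$$2a_n(u_n,F_n)\ge2d_1a_ns_n\|G_n\|\ge2\varrho a_ns_n+2\beta_ns_n\|G_n\|. \tag{4.8}$$

Dividing the first inequality of (4.2) by $1+\beta_n$ yields $(1-\beta_n)\|G_n\|\le\|D_n\|+\|v_n\|$. Hence (4.4) holds with $\|G_n\|$ in place of $\|D_n\|$. Together with (4.3) and (4.8), this gives (4.5) with $q_n=a_n^2\|F_n+W_n\|^2$. The $\beta_n$ are still bounded, so (4.6) holds with $c_n=Ca_n^2$, and the rest of the proof is unchanged. ∎

## 5. A BOUND FOR THE ERROR IN THE CASE OF A RANDOM TREND

Now $v_n$, $\theta_n$ and $M_n$ may be random, while the constants in the conditions remain non-random. The hypotheses below follow from those of Theorem 5.1 of [11], whose one-dimensional version is due to Uosaki [12]. We read the limit in that theorem as an upper limit.

**Theorem 5.1.** Assume **M 1**, **G 1**, **G 4** and **B 1**. Let $a_n\to0$, and let $\mathsf E\|v_n\|^2\le d^2$ and $\mathsf E\|W_n\|^2\le\sigma^2$ for some constants $d,\sigma\ge0$. Then

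$$\limsup_{n\to\infty}\mathsf E\|X_n-\theta_n\|^2\le d^2/K_5^2 .$$

**Proof.** Put $e_n=(\mathsf E\|D_n\|^2)^{1/2}$. From (2.3), **M 1**, **G 1** and Minkowski's inequality,

$$e_{n+1}\le(1+Aa_n)(\gamma_ne_n+d)+a_n(B+\sigma).$$

So every $e_n$ is finite. Given $0<\varepsilon<K_5$, we have $e_{n+1}\le(1-K_5+\varepsilon)e_n+d+\varepsilon$ for all large $n$. Iteration gives $\limsup e_n\le(d+\varepsilon)/(K_5-\varepsilon)$, and we let $\varepsilon\to0$. ∎
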